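\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lst}{\mathcal{L}_\delta}

\title{Optimal Routing with Gas Fees without Relaxation:\\
Exact Optimality Conditions in Randomly Perturbed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the mixed-integer problem of routing a trade in $n$ tokens across $m$ Constant Function Market Makers when every pool used costs a fixed gas fee. Escudero, Lara and Sama characterized the solutions of a continuous relaxation by a Karush-Kuhn-Tucker (KKT) system, for quasilinear trade functions. We obtain a characterization for the mixed-integer problem itself, for pseudoconcave utilities and quasiconcave trade functions that satisfy standard monotonicity and regularity assumptions. It consists of KKT systems attached to an explicit list of activation patterns, and it is sufficient for all such data. If the liquidities and the gas fees carry independent uniform noise of relative sizes $\sigma$ and $\rho$, it is also necessary with probability at least $1-\theta$, with a list of $(mn/(\theta\sigma\rho))^{O(n)}$ patterns. This bound is polynomial for fixed $n$ and does not depend on the reserves, the trade bounds, or any Lipschitz or curvature constant. On the same event we obtain an exact solution and an exact no-trade test. Without noise in the liquidities, verifying optimality is coNP-hard already for three tokens.
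\end{abstract}

\section{Introduction}

Much of the trading in Decentralized Finance takes place in Constant Function Market Makers (CFMMs). A CFMM is a pool that holds a vector $R$ of token reserves and is governed by a \emph{trade function} $\varphi$. It delivers a basket $x$ in exchange for a basket $y$ whenever
\[
\varphi(R+\gamma y-x)=\varphi(R),
\]
where $1-\gamma$ is a proportional fee. Since many pools quote the same tokens, a trader must decide how to divide an order among them. This is the \emph{optimal routing problem}. Angeris, Chitra, Evans and Boyd \cite{ACEB} treated it by convex optimization and derived its optimality conditions. They also proposed a mixed-integer version, in which every pool used costs a fixed \emph{gas fee} $q_i$.

That version has mostly been analyzed through relaxations. Escudero, Lara and Sama \cite{ELS}, building on their single-pool study \cite{ELS1}, let the activation variables range over $[0,1]$. Their main result \cite[Theorem 3.3]{ELS} characterizes the solutions of the relaxed problem by a Karush-Kuhn-Tucker (KKT) system. It requires quasilinear trade functions, a pseudoconcave objective and two conditions on the solution. A relaxed solution is generally not executable, and their bound on the loss from rounding it \cite[Theorem 3.4]{ELS} can grow linearly with the number $m$ of pools. For concave utilities and convex trade sets, Diamandis and Angeris \cite{DA} used a tighter relaxation and the Shapley-Folkman lemma to obtain a loss of at most $(n+1)\max_i q_i$, where $n$ is the number of tokens. They also proved that the problem is NP-hard. To compute exact solutions for a pair of tokens, Xi and Moallemi \cite{XM} enumerate all subsets of pools.

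Related questions have been studied in mixed-integer optimization. Bienstock and Chen \cite{BC} apply dynamic programming on a grid to convex quadratic problems with indicators, and allow constraint violations proportional to the size of the coefficients. Fattahi and G\'omez \cite{FG} obtain formulations that are exact with high probability for structured quadratic problems. Within the smoothed analysis of Spielman and Teng \cite{ST}, Beier and V\"ocking \cite{BV} showed that noise in the linear coefficients of a binary program allows it to be solved exactly from rounded data. Routing presents two further difficulties. A pool is an entire convex set of trades, and its reserves may be arbitrarily large compared with the gas fee. Hence a small relative rounding error can outweigh all the fees together.

The purpose of this paper is to characterize the solutions of the mixed-integer problem itself, by a number of KKT systems that does not depend on these scales.

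\subsection*{Our contribution}

We work with pseudoconcave utilities and quasiconcave trade functions, under the monotonicity and regularity assumptions of Section \ref{sec:3}.

\begin{itemize}
\item We give an optimality test for the \emph{mixed-integer problem} (Theorem \ref{th:main}). A route that passes it is always optimal. When the liquidities and fees are perturbed at relative scales $\sigma$ and $\rho$, with probability at least $1-\theta$ every optimal route passes it. The test involves $(mn/(\theta\sigma\rho))^{O(n)}$ KKT systems in place of $2^m$, and on the same event it produces an exact solution.

\item For prescribed fees, random liquidities and fixed $n$, we reduce the losses of \cite{ELS,DA} to $\varepsilon\max_i q_i$, with high probability and polynomially many convex subproblems (Corollary \ref{cor:eps}).

\item For the \emph{relaxed problem} with a concave utility, we remove quasilinearity and both conditions on the solution from \cite[Theorem 3.3]{ELS}. For a pool with positive marginal prices, the KKT system characterizes optimality for all such utilities and all fees exactly when the set of net trades is convex (Theorem \ref{th:kkt}).

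\item We deduce a no-trade test with the same guarantees as the optimality test (Theorem \ref{th:notrade}). We also show that verifying optimality is coNP-hard if the liquidities are not perturbed, or if $n$ is unbounded (Proposition \ref{pr:hard}).
\end{itemize}

Our proofs use classical devices: rounding with dynamic programming \cite{IK,BC}, guessing a few items of a solution \cite{FC}, barycentric spanners \cite{AK}, and isolation of the optimum by random costs \cite{MVV,BV}. The new steps are Propositions \ref{pr:sens} and \ref{pr:cover}. The first bounds the average effect of extra liquidity in terms of the gas fees alone. The second builds a grid whose rounding errors are absorbed exactly by a little extra liquidity.

\section{Preliminaries}

We write $[m]:=\{1,\dots,m\}$, $e_i$ for the unit vectors and $\one_S:=\sum_{i\in S}e_i$. Inequalities between vectors are componentwise, and $z^+,z^-\ge0$ are the positive and negative parts of $z=z^+-z^-$. If $T$ is convex and $0\in T$, then
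\begin{equation}\label{scale}
sT+s'T=(s+s')T\quad\text{and}\quad sT\subseteq s'T\qquad(0\le s\le s').
\end{equation}

A function $g$ on a convex set is \emph{quasiconcave} if its upper level sets are convex, and \emph{quasilinear} if both $g$ and $-g$ are quasiconcave. If $g$ is quasiconcave and differentiable at $\bar z$, then
\begin{equation}\label{qc}
g(z)\ge g(\bar z)\ \Longrightarrow\ \langle\nabla g(\bar z),z-\bar z\rangle\ge0 .
\end{equation}
A differentiable $g$ is \emph{pseudoconcave} if $\langle\nabla g(\bar z),z-\bar z\rangle\le0$ implies $g(z)\le g(\bar z)$. Such a function is quasiconcave \cite{Man}, and its composition with a linear map is pseudoconcave. A point of a convex set maximizes it there if and only if it maximizes the linearization at that point.

Let $K\subset\R^n$ be compact. A \emph{$C$-spanner} of $K$ is a linearly independent family $w_1,\dots,w_d\in K$ such that every point of $K$ equals $\sum_l s_lw_l$ with all $|s_l|\le C$. It is empty if $K\subseteq\{0\}$. Awerbuch and Kleinberg \cite[Section 2]{AK} proved that a $1$-spanner always exists, and that a $2$-spanner can be found with $O(n^2\log n)$ linear optimizations over $K$ once the span of $K$ is known. The span is found with $O(n^2)$ further ones, by testing directions orthogonal to the vectors already obtained.

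By a \emph{subproblem} we mean deciding whether an explicitly given compact convex set is empty and, if not, maximizing a linear or pseudoconcave function over it. We count exact solutions of subproblems and arithmetic operations, and make no claim on bit complexity.

\section{Optimal Routing with Gas Fees}\label{sec:3}

We use the model of \cite{ACEB,ELS}, with $n\ge2$ tokens. Pool $i\in[m]$ trades $n_i$ of them, which a $0$--$1$ matrix $A^i\in\R^{n\times n_i}$ places in the global list. It has reserves $R^i>0$, a bound $b^i>0$ on the tendered basket, a parameter $\gamma_i\in\,]0,1[$ and a gas fee $q_i\ge0$. The problem is
\begin{equation}\label{P}\tag{$\mathcal P$}
\begin{aligned}
&\text{maximize}&&h:=u(\Psi)-\langle q,\eta\rangle,\quad\text{where }\Psi=\textstyle\sum_{i}A^i(x^i-y^i),\\
&\text{subject to}&&\varphi_i(R^i+\gamma_iy^i-x^i)=\varphi_i(R^i),\\
&&&0\le x^i\le R^i,\quad 0\le y^i\le\eta_ib^i,\quad \eta_i\in\{0,1\},\quad i\in[m].
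\end{aligned}
\end{equation}
A feasible point is a \emph{route}, and $\{i:\eta_i=1\}$ is its \emph{pattern}. The relaxed problem $(\mathcal P^r)$ allows $\eta_i\in[0,1]$. We set $r_i(z):=R^i+\gamma_iz^--z^+$ and define the level set and the set of net trades by
\[
M_i:=\{r\ge0:\varphi_i(r)=\varphi_i(R^i)\},\qquad
D_i:=\{z\in[-b^i,R^i]:\varphi_i(r_i(z))\ge\varphi_i(R^i)\}.
\]
Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] The utility $u:\R^n\to\R$ is differentiable, nondecreasing and pseudoconcave.
\item[(A2)] Each $\varphi_i:\R^{n_i}_+\to\R$ is continuous and nondecreasing, and is differentiable with nonzero gradient at the points of $M_i$. Nothing can be withdrawn for free: $\varphi_i(r)<\varphi_i(R^i)$ if $0\le r\le R^i$ and $r\ne R^i$.
\item[(A3)] For each $i$, either $(i)$ $\varphi_i$ is quasiconcave, or $(ii)$ $\nabla\varphi_i>0$ on $M_i$ and $D_i$ is convex.
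\end{itemize}
The properties in (A2) are also assumed or used in \cite{ELS}. The set $D_i$ is compact and contains $0$. It is convex in case $(i)$ too, because the components of $r_i$ are concave.

\subsection{The KKT System}

Fix a pool and drop its index. For an interval $I\subseteq[0,1]$, consider the convex set $Z(I):=\{(z,\eta)\in D\times I: z\ge-\eta b\}$. Two facts relate it to the constraints of the pool.
\begin{itemize}
\item[(F1)] If $0\le x\le R$, $0\le y\le\eta b$, $\eta\in I$ and $\varphi(R+\gamma y-x)\ge\varphi(R)$, then $(x-y,\eta)\in Z(I)$. Indeed, $r(x-y)\ge R+\gamma y-x$.
\item[(F2)] If $(z,\eta)\in Z(I)$, then $(z^+,sz^-,\eta)$ is feasible for some $s\in[0,1]$, by the intermediate value theorem. Its net trade is at least $z$.
\end{itemize}
Let $(\bar x,\bar y,\bar\eta)$ be feasible, $\bar r:=R+\gamma\bar y-\bar x$ and $\bar P:=\nabla\varphi(\bar r)$. Given a price vector $\pi$, the KKT system asks for a scalar $\alpha\ge0$ and a vector $\mu\ge0$ such that, for every token $j$ of the pool,
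\begin{equation}\label{K1}
\begin{gathered}
\pi_j\le\alpha\bar P_j\ \text{ if }\bar x_j<R_j,\qquad \pi_j\ge\alpha\bar P_j\ \text{ if }\bar x_j>0,\\
\pi_j\ge\gamma\alpha\bar P_j-\mu_j\ \text{ with equality if }\bar y_j>0,\qquad \mu_j(\bar\eta b_j-\bar y_j)=0 .
\end{gathered}
\end{equation}
For the relaxed problem it also asks that
\begin{equation}\label{K2}
\langle\mu,b\rangle\le q\ \text{ if }\bar\eta<1,\qquad \langle\mu,b\rangle\ge q\ \text{ if }\bar\eta>0 .
\end{equation}

\begin{pr}\label{pr:pool}
Let $I=\{1\}$ or $I=[0,1]$, and let $\bar\eta\in I$. Then $(\bar x-\bar y,\bar\eta)$ maximizes $\langle\pi,z\rangle-q\eta$ over $Z(I)$ if and only if there are $\alpha,\mu\ge0$ satisfying \eqref{K1} and, when $I=[0,1]$, also \eqref{K2}.
\end{pr}

\begin{proof}
Write $\zeta=(x,y,\eta)$. Let $\Pi$ be the polytope given by $0\le x\le R$, $0\le y\le\eta b$ and $\eta\in I$. Put
\[
\ell(\zeta):=\langle\pi,x-y\rangle-q\eta,\qquad L(\zeta):=\langle\bar P,R+\gamma y-x-\bar r\rangle .
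\]
By linear programming duality, the multipliers exist if and only if $\bar\zeta$ maximizes $\ell$ over $\Pi':=\{\zeta\in\Pi:L(\zeta)\ge0\}$.

\emph{Necessity.} The point $\zeta^\circ:=(0,b,1)$ has $L(\zeta^\circ)>0$. In case $(i)$, \eqref{qc} gives $L(\zeta^\circ)\ge\gamma\langle\bar P,b\rangle>0$. In case $(ii)$, $\bar P>0$, and $R+\gamma b-\bar r\ge0$ is nonzero because $\varphi(R+\gamma b)>\varphi(R)$. Let $\zeta\in\Pi'$ and $\zeta_s:=(1-s)\zeta+s\zeta^\circ$ with $0<s<1$. Since $L(\zeta_s)>0$, the point $\bar\zeta+t(\zeta_s-\bar\zeta)$ satisfies the hypotheses of (F1) for small $t>0$. Thus $\ell(\zeta_s)\le\ell(\bar\zeta)$, and we let $s\to0$.

\emph{Sufficiency.} Let $(z,\eta)\in Z(I)$, so that $\zeta:=(z^+,z^-,\eta)\in\Pi$. We must show that $\ell(\zeta)\le\ell(\bar\zeta)$. In case $(i)$ this holds because $\zeta\in\Pi'$, by \eqref{qc}. It also holds if $\alpha=0$, since $\bar\zeta$ then maximizes $\ell$ over $\Pi$.

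There remains case $(ii)$ with $\alpha>0$. Then $\bar x_j\bar y_j=0$ for all $j$, as otherwise $\alpha\bar P_j\le\pi_j\le\gamma\alpha\bar P_j$. Let $(z_t,\eta_t)$, $t\in[0,1]$, be the segment in $Z(I)$ from $(\bar x-\bar y,\bar\eta)$ to $(z,\eta)$. The path $\zeta^t:=(z_t^+,z_t^-,\eta_t)\in\Pi$ starts at $\bar\zeta$ and is affine for small $t$. Since $\varphi(r(z_t))\ge\varphi(\bar r)$, differentiation at $t=0$ gives $L(\zeta^t)\ge0$ for small $t$. Hence $\ell(\zeta^t)\le\ell(\bar\zeta)$ for small $t$, and also for $t=1$ because $\ell(\zeta^t)$ is affine on $[0,1]$.
\end{proof}

From now on, the system of pool $i$ at a feasible point with total trade $\bar\Psi$ is taken with $\pi=(A^i)^\top\nabla u(\bar\Psi)$. A \emph{KKT route} is a route for which \eqref{K1} is solvable at every pool of its pattern.

\begin{thr}\label{th:kkt}
The following assertions hold.
\begin{itemize}
\item[$(a)$] A route is optimal among the routes with its pattern if and only if it is a KKT route.
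\item[$(b)$] Suppose that $u(\sum_iA^iz^i)$ is concave in $(z^1,\dots,z^m)$. A feasible point solves $(\mathcal P^r)$ if and only if \eqref{K1}--\eqref{K2} is solvable at every pool.
\item[$(c)$] Consider a single pool satisfying {\rm(A2)} and $\nabla\varphi>0$ on $M$, but with $D$ not convex. For $q=0$ and some nondecreasing linear utility, \eqref{K1}--\eqref{K2} is solvable at a route that is not optimal.
\end{itemize}
\end{thr}

\begin{proof}
For $(a)$ take $I_i=\{\bar\eta_i\}$, and note that $Z_i(\{0\})=\{(0,0)\}$ by (A2). For $(b)$ take $I_i=[0,1]$. By (F1), (F2) and the monotonicity of $u$, the point is optimal if and only if its net trades and activations maximize $u(\sum_iA^iz^i)-\langle q,\eta\rangle$ over $\prod_iZ_i(I_i)$. This objective is concave in $(b)$. In $(a)$ it is pseudoconcave in the net trades, with $\eta$ fixed. So it may be replaced by its linearization, which separates over the pools, and Proposition \ref{pr:pool} applies.

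For $(c)$, take $z\in(\operatorname{conv}D)\setminus D$ and put $\bar z_j:=\max\{z_j-s,-b_j\}$. Since $\varphi(r(z))<\varphi(R)<\varphi(r(-b))$, we can choose $s>0$ with $r(\bar z)\in M$, and then $\bar z\neq-b$. Set
\[
(\pi_j,\mu_j):=
\begin{cases}
(\bar P_j,0)&\text{if }\bar z_j\ge0,\\
(\gamma\bar P_j,0)&\text{if }-b_j<\bar z_j<0,\\
(0,\gamma\bar P_j)&\text{if }\bar z_j=-b_j,
\end{cases}
\]
where $\bar P=\nabla\varphi(r(\bar z))$. The route $(\bar z^+,\bar z^-,1)$ satisfies \eqref{K1}--\eqref{K2} with $\alpha=1$ for $u=\langle\pi,\cdot\rangle$. However, $\langle\pi,z-\bar z\rangle=s\sum_j\pi_j>0$. Since $z\in\operatorname{conv}D$, some point of $D$ has a larger utility than $\bar z$, and (F2) gives a better route.
\end{proof}

\begin{remark}
Part $(b)$ extends \cite[Theorem 3.3]{ELS}, with a system that also covers $\bar\eta_i=1$. Conditions (3.4) and (3.9) of that paper are not needed. Nor is quasilinearity, which forces $M_i$ to be convex and so excludes the geometric mean. For $q\ne0$, our concavity hypothesis follows from the pseudoconcavity of the relaxed objective assumed there (see \cite[Remark 3.5]{ELS}). Indeed, given two nearby trades, choose activations at which the objective takes equal values. Quasiconcavity on the segment between the two points is then the concavity inequality for $u$, and local concavity implies concavity.
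\end{remark}

\subsection{Necessary Optimality Conditions}

Theorem \ref{th:kkt}$(a)$ reduces \eqref{P} to the choice of a pattern. To study this choice we vary the sizes of the pools. At \emph{liquidity} $\xi_i>0$, pool $i$ has reserves $\xi_iR^i$, bound $\xi_ib^i$ and trade function $\varphi_i(\cdot/\xi_i)$. For a homogeneous $\varphi_i$, this only rescales the reserves and the bound. Assumptions (A2) and (A3) are preserved, and $D_i$ becomes $\xi_iD_i$. With $T_i:=A^iD_i$, define
\[
V(\xi):=\max\Big\{u(\Psi):\Psi\in\sum_i\xi_iT_i\Big\},\qquad \xi\in\R^m_+ .
\]
The function $V$ is continuous by compactness. It is nondecreasing and quasiconcave by \eqref{scale} and the quasiconcavity of $u$. Let $\xi_S$ be $\xi$ with the entries outside $S$ set to zero, and put
\[
q(S):=\sum_{i\in S}q_i,\qquad W(S,\xi):=V(\xi_S)-q(S).
\]
By (F1), (F2) and Theorem \ref{th:kkt}$(a)$, KKT routes with pattern $S$ exist at every liquidity $\xi>0$, and all of them have objective value $W(S,\xi)$.

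We consider \eqref{P} at a liquidity $\lambda\in[1,3/2]^m$. Fix $\bar q>0$ with $q_i\le\bar q$ for all $i$, and let $Q:=m\bar q$. For $0<\delta\le1$, define
\[
U:=\{i:V(\lambda-\lambda_ie_i)\ge V(\lambda)-Q\},\qquad E:=[m]\setminus U,\qquad \lambda^\delta:=\lambda+\delta\one_U .
\]
Thus $E$ consists of the pools whose removal costs more than $Q$. Once $\bar q$ is fixed, these objects depend on $\lambda$ but not on $q$. Using all the pools shows that
\begin{equation}\label{opt}
h^*:=\max_SW(S,\lambda)\ge V(\lambda)-Q .
\end{equation}

\begin{defn}
The pair $(\lambda,q)$ is \emph{$\delta$-stable} if there is a pattern $S^*$ such that $W(S,\lambda^\delta)<W(S^*,\lambda)-\delta Q$ for every $S\ne S^*$.
\end{defn}

In that case $S^*$ is the only optimal pattern. Conversely, by continuity, a pair with a unique optimal pattern is $\delta$-stable for all small $\delta$. We determine how small in the following model, in which all the other data are arbitrary.
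\begin{itemize}
\item[(R)] The vector $\lambda$ is uniform on $[1,1+\sigma]^m$, with $0<\sigma\le1/2$. Each $q_i$ has a density on $[0,\bar q]$ bounded by $1/(\rho\bar q)$, with $0<\rho\le1$. The variables $\lambda,q_1,\dots,q_m$ are independent.
\end{itemize}

\begin{pr}\label{pr:sens}
Let $Y:\R^m_+\to\R$ be continuous and nondecreasing, with $V-Q\le Y\le V$. If $\lambda$ is as in {\rm(R)} and $\delta\le\sigma/(4m^2)$, then
\[
\mathbb E\,\min\{Y(\lambda^\delta)-Y(\lambda),\,Q\}\le 40\,m^2\delta Q/\sigma .
\]
\end{pr}

\begin{proof}
The direction $\one_U$ depends on $\lambda$, so many points could be shifted to the same place. We first enlarge $U$ to a set that can be recovered after the shift.

\emph{Step 1.} For $k\in\mathbb Z$, $c\in[0,1]$ and $\xi\in[1,\infty[^m$, let
\[
H_{k,c}(\xi):=\{i:V(\xi-ce_i)\ge kQ\}.
\]
Given $\lambda$, take $k:=\lfloor V(\lambda)/Q\rfloor-1$, so that $V(\lambda)-2Q<kQ\le V(\lambda)-Q$. Let $c_j:=\frac12+\frac{j}{2m+2}$ for $0\le j\le m+1$. The $m+2$ sets $H_{k,c_j}(\lambda)$ decrease with $j$, so there is a least $j\ge1$ with $H_{k,c_{j-1}}(\lambda)=H_{k,c_j}(\lambda)$. Call this set $H$. It contains $U$, because $c_j\le1\le\lambda_i$. The objects $k$, $j$ and $H$ are Borel functions of $\lambda$. We claim that
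\begin{equation}\label{recover}
H_{k,c_j}(\lambda+\delta\one_J)=H\qquad\text{for every }J\subseteq H .
\end{equation}
The inclusion $\supseteq$ holds by monotonicity. Conversely, let $i$ belong to the left-hand side and put $\beta:=2\delta|J|\le\frac1{2m+2}$. We have
\[
\lambda-\frac{c_j}{1+\beta}\,e_i=\frac1{1+\beta}\big(\lambda+\delta\one_J-c_je_i\big)+\sum_{l\in J}\frac{2\delta}{1+\beta}\Big(\lambda-\frac{e_l}2\Big).
\]
This is a convex combination of points at which $V\ge kQ$, so $V\ge kQ$ at the point on the left. Since $c_j/(1+\beta)\ge c_j-\beta\ge c_{j-1}$, we get $i\in H_{k,c_{j-1}}(\lambda)=H$.

\emph{Step 2.} Let $F_i(\lambda):=\lambda+\delta\one_{H\cap[i-1]}$ and $\psi_i(\xi):=\min\{Y(\xi+\delta e_i)-Y(\xi),Q\}$. Let $G_i$ be the set of $\lambda\in[1,1+\sigma]^m$ with $i\in H$ and $Y(F_i(\lambda))<Y(\lambda)+Q$. Raise the coordinates in $H$ one at a time, and stop once $Y$ has increased by $Q$ or more. As $U\subseteq H$, this gives
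\begin{equation}\label{tele}
\min\{Y(\lambda^\delta)-Y(\lambda),Q\}\le\sum_{i:\ \lambda\in G_i}\psi_i(F_i(\lambda)).
\end{equation}
Let $\lambda\in G_i$ and $\xi=F_i(\lambda)$. Then $V(\lambda)\le V(\xi)\le Y(\xi)+Q<V(\lambda)+2Q$. So, given $\xi$, there are at most three possible values of $k$ and $m+1$ of $j$. By \eqref{recover}, the triple $(\xi,k,j)$ determines $H$, and hence $\lambda$. Therefore $F_i$ is at most $3(m+1)$-to-one on $G_i$. Moreover,
\[
Y(\xi-e_i/2)\ge V(\lambda-e_i/2)-Q\ge(k-1)Q>V(\lambda)-3Q>Y(\xi)-4Q .
\]
Hence $F_i(G_i)$ lies in the compact set
\[
\Omega_i:=\{\xi\in[1,1+\sigma+\delta]^m:\ \xi_i\le3/2,\ \ Y(\xi)\le Y(\xi-e_i/2)+4Q\}.
\]
Since $F_i$ is a translation on each of the finitely many Borel sets where $H$ is constant,
\begin{equation}\label{mult}
\int_{G_i}\psi_i(F_i(\lambda))\,d\lambda\le3(m+1)\int_{\Omega_i}\psi_i(\xi)\,d\xi .
\end{equation}

\emph{Step 3.} Take a line parallel to $e_i$ that meets $\Omega_i$. Let $g(s)$ be the value of $Y$ on it at $\xi_i=s$, and let $s_1\le3/2$ be the largest $s$ that gives a point of $\Omega_i$. Then $g(s_1)-g(1)\le g(s_1)-g(s_1-\frac12)\le4Q$. The points with $s_1-\delta<s\le s_1$ contribute at most $\delta Q$ to the integral of $\psi_i$ along the line. If $s_1-\delta\ge1$, the remaining points of $\Omega_i$ contribute at most
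\[
\int_1^{s_1-\delta}\big(g(s+\delta)-g(s)\big)\,ds=\int_{s_1-\delta}^{s_1}g-\int_1^{1+\delta}g\le4\delta Q .
\]
Thus $\int_{\Omega_i}\psi_i\le5\delta Q(\sigma+\delta)^{m-1}$. By \eqref{tele} and \eqref{mult}, the expectation is at most $15m(m+1)(1+\delta/\sigma)^{m-1}\delta Q/\sigma$. Finally, $m+1\le2m$ and $(1+\delta/\sigma)^{m-1}\le\exp(1/4)<4/3$.
\end{proof}

We combine this estimate with the isolation argument of \cite{MVV,BV}.

\begin{thr}\label{th:nec}
Under {\rm(R)}, the pair $(\lambda,q)$ is $\delta$-stable with probability at least $1-81m^4\delta/(\sigma\rho)$. For a $\delta$-stable pair, every solution of \eqref{P} is a KKT route with pattern $S^*$, and every KKT route at liquidity $\lambda^\delta$ with another pattern has value less than $h^*-\delta Q$.
\end{thr}

\begin{proof}
The second assertion follows from the definition and Theorem \ref{th:kkt}$(a)$. For the first we may assume $\delta\le\sigma/(4m^2)$, since the bound is otherwise negative. For $i\in[m]$, let
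\[
Y^0_i(\xi):=\max\Big\{V(\xi)-Q,\ \max_{S\not\ni i}W(S,\xi)\Big\},\qquad Y^1_i(\xi):=q_i+\max_{S\ni i}W(S,\xi).
\]
These functions do not depend on $q_i$, and they satisfy the hypotheses of Proposition \ref{pr:sens}. By \eqref{opt}, $h^*\ge Y_i^0(\lambda)$ and $h^*\ge Y_i^1(\lambda)-q_i$.

Suppose that the pair is not $\delta$-stable. Then an optimal pattern and some other pattern both satisfy $W(\cdot,\lambda^\delta)\ge h^*-\delta Q$. Let $i$ belong to exactly one of them. Then $Y^0_i(\lambda^\delta)$ and $Y^1_i(\lambda^\delta)-q_i$ are both at least $h^*-\delta Q$, whence
\begin{equation}\label{interval}
Y^1_i(\lambda)-Y^0_i(\lambda^\delta)-\delta Q\ \le\ q_i\ \le\ Y^1_i(\lambda^\delta)-Y^0_i(\lambda)+\delta Q .
\end{equation}
The endpoints do not depend on $q_i$. Since $\bar q\le Q$, the part of this interval inside $[0,\bar q]$ has length at most
\[
2\delta Q+\sum_{a\in\{0,1\}}\min\{Y^a_i(\lambda^\delta)-Y^a_i(\lambda),Q\}.
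\]
Integrate first over $q_i$ and then over $\lambda$, with the other fees fixed. By Proposition \ref{pr:sens}, the event \eqref{interval} has probability at most
\[
\frac{(2+80m^2/\sigma)\,\delta Q}{\rho\bar q}\le\frac{81m^3\delta}{\sigma\rho}.
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Sufficient Optimality Conditions}

Theorem \ref{th:nec} compares a solution with all the other $2^m-1$ patterns. We now show that a short list $\Lst$ of patterns suffices. The construction is deterministic. Put
\[
\tau:=\frac{\delta}{4m},\qquad\kappa:=\frac{\tau}{mn},\qquad N:=\Big\lceil\frac{2n}{\kappa}\Big\rceil .
\]
For every $B\subseteq U$ with $|B|\le2n$, and every \emph{level} $t=V(\lambda)-Q+k\delta Q$ with $k=0,\dots,\lfloor1/\delta\rfloor$, proceed as follows.
\begin{enumerate}
\item Consider the compact convex set
\[
C:=\Big\{(a,(v_j)_{j\in B}):\ a\in\sum_{i\in E}\lambda_iT_i,\ \ v_j\in m\lambda_jT_j,\ \ u\Big(a+\sum_{j\in B}v_j\Big)\ge t\Big\}.
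\]
Let $K\subset\R^n$ consist of $0$ and all the components $v_j$ of points of $C$. Choose a $2$-spanner $w_1,\dots,w_d$ of $K$.

\item For $p\in\{-N,\dots,N\}^d$, define the cell
\[
\Gamma(p):=\Big\{\sum_ls_lw_l:\kappa p_l\le s_l\le\kappa(p_l+1)\Big\}.
\]
If $d=0$, the only cell is $\{0\}$. Call $p$ a \emph{label} of the pool $i\in U$ if $\Gamma(p)$ meets $\lambda_iT_i$.

\item A \emph{signature} of a pattern $S\supseteq E\cup B$ is any sum $\sum_{i\in S\cap U}p^i$ in which $p^i$ is a label of $i$. For each signature, put in $\Lst$ two distinct patterns of least cost $q(S)$ among those that have it, or the only one if there is just one.
\end{enumerate}
There are at most $(4m^2)^n$ sets $B$ and $2/\delta$ levels. Each choice gives at most $(2mN+1)^n\le(17m^3n^2/\delta)^n$ signatures. Hence
\begin{equation}\label{size}
|\Lst|\le\frac4\delta\Big(\frac{68\,m^5n^2}{\delta}\Big)^n .
\end{equation}

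The list is built with $(mn/\delta)^{O(n)}$ subproblems and operations. Indeed, $U$ requires $m+1$ values of $V$, a linear optimization over $K$ requires $|B|$ over $C$, and testing a label is one subproblem. For the third step, process the pools of $U$ in order, and keep the two cheapest distinct subsets for each partial sum of labels. This loses nothing, since any completion of a discarded subset also completes the two that were kept.

\begin{pr}\label{pr:cover}
Let $S$ be a pattern with $V(\lambda_S)\ge V(\lambda)-Q$, and let $\bar S\ne S$. Then some $S'\in\Lst\setminus\{\bar S\}$ satisfies $W(S',\lambda^\delta)\ge W(S,\lambda)-\delta Q$.
\end{pr}

\begin{proof}
If $i\notin S$, then $\lambda_S\le\lambda-\lambda_ie_i$, so $i\in U$. Thus $E\subseteq S$. Write $V(\lambda_S)=u(\Psi)$ with
\[
\Psi=a+\sum_{i\in S\cap U}z_i,\qquad a\in\sum_{i\in E}\lambda_iT_i,\qquad z_i\in\lambda_iT_i .
\]
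Let $t$ be the largest level not exceeding $u(\Psi)$. As $u(\Psi)\le V(\lambda)$, we have $t\ge u(\Psi)-\delta Q$.

\emph{Choice of $B$.} Let $B_1\subseteq S\cap U$ index a $1$-spanner of $\{z_i:i\in S\cap U\}$, and let $J:=(S\cap U)\setminus B_1$. Minimize $\sum_{i\in J}\omega_i$ subject to $\omega\ge0$ and $\sum_{i\in J}\omega_iz_i=\sum_{i\in J}z_i$. The all-ones vector is feasible. So a basic optimal solution has $\sum_i\omega_i\le m$ and a support $B_2$ of size at most $n$. Take $B:=B_1\cup B_2$, and consider the construction for $(B,t)$.

Setting $v_j=z_j$ on $B_1$ and $v_j=\omega_jz_j$ on $B_2$ gives a point $(a,v)\in C$. Hence $z_j\in K$ for $j\in B_1$. Consequently every $z_i$, $i\in S\cap U$, is a combination of $w_1,\dots,w_d$ with coefficients in $[-2n,2n]$, and so lies in a cell. These cells give $S$ a signature $p$.

\emph{Choice of $S'$.} Either $S$ was put in $\Lst$ for the signature $p$, or two patterns with this signature and no larger cost were. In both cases some $S'\in\Lst\setminus\{\bar S\}$ contains $E\cup B$, has signature $p$ and satisfies $q(S')\le q(S)$. For $i\in S'\cap U$, choose $z'_i\in\lambda_iT_i$ in the cell of its label. In the basis $(w_l)$, the $l$-th coordinates of $\sum_iz_i$ and $\sum_iz_i'$ both lie in $[\kappa p_l,\kappa p_l+m\kappa]$. Therefore
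\begin{equation}\label{error}
\Psi=a+\sum_{i\in S'\cap U}z'_i+\sum_{l=1}^ds_lw_l,\qquad|s_l|\le m\kappa=\tau/n .
\end{equation}

\emph{Absorbing the error.} It remains to prove that $V(\lambda^\delta_{S'})\ge t$. If $d=0$, this follows from \eqref{error}. Otherwise, each $w_l$ is a component $v^l_{j(l)}$ of some $(a^l,v^l)\in C$. Let
\[
\Psi^l:=a^l+\sum_{j\in B}v_j^l,\qquad \Psi':=(1-\tau)\Psi+\frac\tau d\sum_{l=1}^d\Psi^l .
\]
By quasiconcavity, $u(\Psi')\ge t$. By \eqref{error},
\[
\Psi'=\Big[(1-\tau)a+\frac\tau d\sum_la^l\Big]+\sum_{i\in S'\cap U}(1-\tau)z'_i+\sum_{j\in B}\sum_lc_{jl}v^l_j,
\]
where $c_{jl}=\tau/d+(1-\tau)s_l$ if $j=j(l)$, and $c_{jl}=\tau/d$ otherwise. The bracket lies in $\sum_{i\in E}\lambda_iT_i$, and $(1-\tau)z_i'\in\lambda_iT_i$. Since $d\le n$, we have $0\le c_{jl}\le2\tau/d$, and \eqref{scale} gives
\[
\sum_lc_{jl}v_j^l\in2\tau m\lambda_jT_j\subseteq\delta T_j\qquad(j\in B).
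\]
As $B\subseteq S'\cap U$, we conclude that $\Psi'\in\sum_{i\in S'}\lambda^\delta_iT_i$.
\end{proof}

\begin{defn}
A route at liquidity $\lambda$, with pattern $\bar S$ and value $\bar h$, \emph{passes the $\delta$-test} if
\begin{itemize}
\item[$(i)$] it is a KKT route, and
\item[$(ii)$] every $S\in\Lst\setminus\{\bar S\}$ is the pattern of a KKT route at liquidity $\lambda^\delta$ with value less than $\bar h-\delta Q$.
\end{itemize}
\end{defn}

\begin{thr}\label{th:suf}
For every $(\lambda,q)$ and $0<\delta\le1$, a route that passes the $\delta$-test solves \eqref{P}, and its pattern is the only optimal one.
\end{thr}

\begin{proof}
Suppose that some $S\ne\bar S$ is optimal. By \eqref{opt}, $V(\lambda_S)\ge V(\lambda)-Q$. Proposition \ref{pr:cover} and $(ii)$ give $S'\in\Lst\setminus\{\bar S\}$ with $h^*\le W(S',\lambda^\delta)+\delta Q<\bar h$, a contradiction. So $\bar S$ is the only optimal pattern, and $\bar h=W(\bar S,\lambda)=h^*$ by $(i)$.
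\end{proof}

Theorems \ref{th:nec} and \ref{th:suf} together yield our main result.

\begin{thr}\label{th:main}
Assume {\rm(A1)--(A3)} and {\rm(R)}. Let $0<\theta<1$ and $\delta:=\theta\sigma\rho/(81m^4)$. For a route at liquidity $\lambda$, consider the statements:
\begin{itemize}
\item[$(a)$] It solves the mixed-integer problem \eqref{P}.
\item[$(b)$] It passes the $\delta$-test.
\end{itemize}
Then $(b)\Rightarrow(a)$ for every $(\lambda,q)$. With probability at least $1-\theta$, the two statements are equivalent for all routes, and the optimal pattern belongs to $\Lst$. Building $\Lst$, finding the best route with a pattern in $\Lst$ and testing it require at most
\[
\Big(\frac{mn}{\theta\sigma\rho}\Big)^{O(n)}
\]
subproblems and operations, where the constant in $O(n)$ is absolute.
\end{thr}

\begin{proof}
The implication $(b)\Rightarrow(a)$ is Theorem \ref{th:suf}. By Theorem \ref{th:nec}, with probability at least $1-\theta$ the pair is $\delta$-stable, and then $(a)\Rightarrow(b)$. In that case, apply Proposition \ref{pr:cover} to $S^*$ and any other pattern $\bar S$. It gives $S'\in\Lst$ with $W(S',\lambda^\delta)\ge h^*-\delta Q$, and stability forces $S'=S^*$. The count follows from \eqref{size} and the paragraph after it, since each listed pattern needs one subproblem at $\lambda$ and one at $\lambda^\delta$.
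\end{proof}

Pools of the same design may have identical fees. For prescribed fees we obtain the following approximation result, which is to be compared with \cite[Theorem 3.4]{ELS} and \cite{DA}.

\begin{cor}\label{cor:eps}
Assume {\rm(A1)--(A3)}. Fix $q$ with $q_{\max}:=\max_iq_i>0$, let $\lambda$ be as in {\rm(R)}, and let $\varepsilon,\theta\in\,]0,1[$. A randomized procedure with $(mn/(\varepsilon\theta\sigma))^{O(n)}$ subproblems and operations finds and certifies a route of value at least $h^*-\varepsilon q_{\max}$, with probability at least $1-\theta$ over $\lambda$ and its own draws.
\end{cor}

\begin{proof}
Draw the $q_i'$ independently and uniformly from $[q_i,q_i+\varepsilon q_{\max}/m]$. Then (R) holds for $(\lambda,q')$ with $\bar q=2q_{\max}$ and $\rho=\varepsilon/(2m)$, so Theorem \ref{th:main} applies. Passing from $q$ to $q'$ lowers the value of each route by an amount in $[0,\varepsilon q_{\max}]$. Hence a solution for $q'$ has the required value for $q$.
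\end{proof}

\begin{remark}
The bounds of \cite{ELS,DA} hold without randomness and come from a single relaxation, so they remain preferable when $n$ is large. Theorem \ref{th:main} and Corollary \ref{cor:eps} concern markets with few tokens and many pools.
\end{remark}

\section{No-trade Characterization}

As in \cite[Definition 4.1]{ELS}, the \emph{no-trade condition} holds when the zero route, with no pool activated, is the only solution of \eqref{P}.

\begin{thr}\label{th:notrade}
Assume {\rm(A1)--(A3)}, let $0<\delta\le1$, and consider the statements:
\begin{itemize}
\item[$(a)$] The no-trade condition holds at liquidity $\lambda$.
\item[$(b)$] Every nonempty $S\in\Lst$ is the pattern of a KKT route at liquidity $\lambda^\delta$ whose total trade $\Psi$ satisfies $u(\Psi)-u(0)<q(S)-\delta Q$.
\end{itemize}
Then $(b)\Rightarrow(a)$. Under {\rm(R)}, the two statements are equivalent with probability at least $1-81m^4\delta/(\sigma\rho)$.
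\end{thr}

\begin{proof}
By (A2), the zero route is the only route with empty pattern. It is trivially a KKT route, so $(b)$ says that it passes the $\delta$-test. Apply Theorems \ref{th:suf} and \ref{th:nec}.
\end{proof}

\section{Interpretations and Examples}

We first show that the KKT system of the relaxation can misjudge the zero route in both directions.

\begin{ex}
Take one pool with $\varphi(r)=\sqrt{r_1r_2}$, $R=(1,1)$, $\gamma=1/2$ and $b=(4,4)$, and let $u(\Psi)=\Psi_1+8\Psi_2$. The trade $y=(2,0)$, $x=(0,1/2)$ has $\bar P=(1/4,1)$ and satisfies \eqref{K1} with $\alpha=8$ and $\mu=0$. Its utility is $2$, so the no-trade condition holds exactly when $q>2$. At the origin, \eqref{K1} forces $\alpha\ge16$ and $\mu_1\ge3$, so \eqref{K2} requires $q\ge12$. For $2<q<12$, the trader does not trade although the condition in \cite[Theorem 4.1$(b)$]{ELS} fails. That condition should therefore be read as a statement about $(\mathcal P^r)$.
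\end{ex}

\begin{ex}
Take one pool with $\varphi(r)=r_1+r_2$, $R=b=(2,2)$, $\gamma=1/2$ and $q=3$, and the pseudoconcave utility $u(\Psi)=\exp(\Psi_1+4\Psi_2)$. The origin has value $1$ and satisfies \eqref{K1}--\eqref{K2} with $\alpha=4$ and $\mu=(1,0)$. Yet the route $y=(2,0)$, $x=(0,1)$ has value $\exp(2)-3>1$. So pseudoconcavity of $u$ is not enough in Theorem \ref{th:kkt}$(b)$, although it is enough in Theorem \ref{th:main}.
\end{ex}

The last result explains the exceptional event and the role of $n$ in Theorem \ref{th:main}. It adapts the knapsack reductions of \cite{MC,DA}.

\begin{pr}\label{pr:hard}
For linear trade functions and a concave piecewise quadratic utility with rational data, satisfying {\rm(A1)--(A3)}, deciding whether a given route solves \eqref{P} is coNP-hard in each of the following cases:
\begin{itemize}
\item[$(a)$] $n=3$ and $\lambda=(1,\dots,1)$;
\item[$(b)$] $n$ is part of the input, and $\lambda\in[1,3/2]^m$ is chosen arbitrarily.
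\end{itemize}
The reductions remain valid if each fee is raised by any amount in $[0,1/(4m)]$.
\end{pr}

\begin{proof}
Let $a^1,\dots,a^m\in\mathbb Z_+^{n-1}\setminus\{0\}$ and $k\in\mathbb N$. Call $S\subseteq[m-1]$ a cover if $\sum_{i\in S}a^i\ge a^m$. Deciding whether there is a cover with $|S|\le k$ is NP-hard in two cases \cite{GJ}. With $0$--$1$ vectors and $a^m=(1,\dots,1)$ it is Set Cover, which we use for $(b)$. For $(a)$, take positive integers $c_1,\dots,c_{2k}$ with sum $2s$ and an integer $L>\max_ic_i$. Let $m=2k+1$, $a^i=(c_i,L-c_i)$ for $i<m$, and $a^m=(s,kL-s)$. A cover with $|S|\le k$ is then a choice of exactly $k$ of the $c_i$ with sum $s$, which is Partition into halves of equal cardinality.

Number the tokens $0,\dots,n-1$. Pool $i$ holds one unit of token $0$ and $a^i_j$ units of each token $j\ge1$ with $a^i_j>0$. It has $\gamma_i=1/2$, $\varphi_i(r)=2r_0+\sum_{j\ge1}r_j$, and all bounds equal to $\sum_ja^i_j$. The fees are $1$ for $i<m$ and $k+\frac12$ for $i=m$. Let
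\[
u(\Psi)=\sum_{j\ge0}\Psi_j-(k+1)\sum_{j\ge1}\big((a^m_j-\Psi_j)^+\big)^2 .
\]
Every route has $\sum_j\Psi_j\le0$, and pool $i$ sells $a^i$ for $\sum_ja^i_j$ units of token $0$. So the best utility is $0$ for a cover and for a pattern containing $m$. For any other pattern, some $\Psi_j\le a^m_j-1$ in both cases, and the utility is at most $-(k+1)$. Hence buying $a^m$ from pool $m$ alone is optimal if and only if there is no cover with $|S|\le k$. Raising the fees by at most $1/4$ in total does not affect this conclusion.
\end{proof}

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-size certificates checkable in polynomial time characterizes the solutions of \eqref{P} for all data, even with three tokens.

\section{Conclusions}

We have characterized the solutions of the routing problem with gas fees without relaxing its activation variables. Under (A1)--(A3), the conditions are always sufficient, and they are necessary with high probability when liquidities and fees are perturbed. For a fixed number of tokens they involve polynomially many KKT systems, however deep the pools and however steep the utility. For the relaxed problem with concave utility and positive marginal prices, convexity of the sets of net trades is the property on which the KKT characterization rests.

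We have not optimized the exponents, and the list is too long for direct use in a router. We also leave open whether the exact characterization holds with random liquidities and prescribed fees, where Corollary \ref{cor:eps} gives only an arbitrarily small additive error.

\end{document}
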